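# Identifiability of Path-Specific Effects with Infinitely Many Variables or Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The recanting witness criterion, and its extension to recanting districts, decide whether experiments identify a path-specific effect in a finite graph with finite domains. We study this question for countable well-founded graphs, in which a variable may have infinitely many parents, and for standard Borel domains with measurable mechanisms. Each experiment sets finitely many variables to constants. The known criteria are then no longer sufficient, even for a natural direct effect in a Markovian model with binary variables.

We give a graphical condition called screening. Together with the absence of a recanting witness, it is necessary and sufficient for identification in three classes of such graphs: Markovian graphs with arbitrary domains, arbitrarily confounded graphs with countable domains, and graphs with arbitrary domains whose districts are finite and pairwise confounded. Some graphs that combine continuous variables with more complicated confounding remain undecided.

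## 1 Introduction

A path-specific effect measures how a treatment acts along chosen causal paths while the other paths behave as under a reference treatment. Natural direct and indirect effects [14], [16] are the simplest instances. No experiment gives two treatments to one unit, so one must ask when experiments determine such an effect.

Avin, Shpitser and Pearl [1] showed that in Markovian models the only obstruction is a *recanting witness*. Shpitser [17] allowed hidden confounders and showed that the obstruction becomes a *recanting district*. Complete algorithms are also known for conditional path-specific effects [13] and for general counterfactuals [5], [18]. These results concern finite graphs and are formulated for discrete variables. The extension to infinite graphs and infinite domains was proposed at the end of [1].

Infinite models have been studied for other purposes. Peters and Halpern [15] examine their semantics. Ibeling and Icard [8] use countable well-founded models with finite interventions, as we do, but require finite parent sets, so that each variable has finitely many ancestors. Jahn, Karnik and Schulman [9] treat ordinary causal effects in time series graphs. Levis and Bonvini [12] identify and bound path-specific effects with general domains in a fixed finite graph, under absolute continuity assumptions. We seek a necessary and sufficient graphical condition that needs neither finite parent sets nor absolute continuity.

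### 1.1 Two Motivating Examples

**Example 1.** A drug $Z$ affects binary markers $M_1,M_2,\dots$, and the drug and all the markers affect survival $Y$. There is no confounding. The natural direct effect involves $Y(z,\mathbf M(z^*))$ and has no recanting witness or district.

Let the markers be independent given $Z$, with $P(M_i=1)$ equal to $2/3$ under $z$ and $1/3$ under $z^*$. Let $Y$ be a fair coin, except that $P(Y=1)=p$ when $Z=z$ and the limiting frequency of ones among the markers is $1/3$. Setting finitely many markers does not change this frequency, so no experiment depends on $p$. Yet $Y(z,\mathbf M(z^*))$ has mean $p$.

**Example 2.** Take the finite graph with edges $Z\to L\to W\to Y$ and $Z\to W$, where a hidden variable $U$, uniform on $[0,1]$, affects $L$ and $Y$. Let $L$ receive $z$ and let $W$ receive $z^*$. Again there is no recanting witness or district.

Put $L=U$ under $z$ and $L=-1$ under $z^*$. Put $W=L$ under $z^*$ and $W=-1$ under $z$. Let $Y$ be a fair coin, except that $P(Y=1)=p$ when $W=U$. The event $W=U$ has probability zero in every experiment, but it always occurs in the path-specific counterfactual.

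The ingredients of these examples are familiar. The first uses singular product measures [10], which also underlie the loss of overlap in high dimensions [6]. The second uses the null sets that complicate continuous identification formulas [4], [7]. Our task is to determine which graphs permit such failures.

### 1.2 Outline and Discussion of Our Approach

An experimenter can try to imitate the counterfactual world by choosing one treatment arm and overwriting finitely many variables. A variable can detect the imitation in two ways. A path that has not been overwritten may bring it the wrong treatment value, as in Example 1. Or it may compare an overwritten continuous variable with a random source that should have influenced that variable, as in Example 2. A district is *screened* if the imitation can be concealed from its members.

Our main result holds for countable well-founded graphs under two conditions, (T1) and (T2), on continuous ancestors of districts. It says that **the effect is identifiable if and only if there is no recanting witness and every district is screened.** The two conditions hold automatically in the three classes named in the abstract. For finite graphs with discrete variables, the result reduces to the criteria of [1] and [17].

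Necessity combines detection with a parity construction of the kind used in earlier completeness proofs [13], [17], [18]. For sufficiency we cannot use the district factorization of Tian and Pearl [19] directly, since a single factor may require an infinite intervention. We instead exchange one district between two models. This step is a transfinite form of that factorization and of the cut-and-paste property of communication protocols [2]. We then approximate the counterfactual behavior of the district by finite experiments.

## 2 Preliminaries

Capital letters denote variables and bold letters denote sets. All paths are directed, and a single vertex counts as a path.

### 2.1 Causal Models

**Definition 1 (graph).** A *graph* $G$ has countably many exogenous vertices $\mathbf U$ and observable vertices $\mathbf V$. Exogenous vertices have no parents. Every observable has a private exogenous parent, of which it is the only child. We require $G$ to be *well-founded*: there is no infinite sequence $\cdots\to V_2\to V_1$. Each observable is marked *discrete* or *continuous*.

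Two observables are *confounded* if they share an exogenous parent. The graph is *Markovian* if no two distinct observables are confounded.

**Definition 2 (model).** A *model* on $G$ gives each observable $V$ a standard Borel domain, countable if $V$ is discrete, and a Borel function $f_V$ of its parents. The exogenous variables are independent and uniform on $[0,1]$.

Uniformity loses nothing, since every law on a standard Borel space is an image of the uniform law. By well-founded recursion, the equations have a unique solution, which is a Borel function of $\mathbf u$. The mark "continuous" only permits an uncountable domain. We assume neither densities nor continuity of $f_V$.

### 2.2 Experiments and Identifiability

An *experiment* replaces the functions of finitely many observables by constants. Its result is the joint law of all observables. Let $P_*$ be the family of results of all experiments. On a finite graph this is the family used in [1].

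**Definition 3 (identifiability).** A quantity is *identifiable* in $G$ if it agrees in any two models on $G$ that have the same domains and the same $P_*$.

The sizes of the domains are not prescribed in advance.

## 3 Path-Specific Effects

Fix a finite set $\mathbf Z$ of treatments and a disjoint set $\mathbf Y$ of outcomes. Each treatment $Z$ has two distinguished values $z\neq z^*$. Let $\mathbf A$ be the set of observables that have a path to $\mathbf Y$ containing no treatment. From now on, paths and ancestors are taken in the subgraph on $\mathbf A\cup\mathbf U$.

**Definition 4 (path-specific effect [14], [17]).** A *labelling* assigns a value $\ell(Z,p)\in\{z,z^*\}$ to each treatment $Z$ and each path $p$ from a child of $Z$ to an outcome. For a path $p$ from $V\in\mathbf A$ to an outcome, define recursively

$$X_p=f_V\Big((X_{W\to p})_{W\in Pa(V)\cap\mathbf A},\ (\ell(Z,p))_{Z\in Pa(V)\cap\mathbf Z},\ \mathbf u\Big).$$

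The *effect* is the joint law of the variables $X_p$ for the one-vertex paths $p=(Y)$, $Y\in\mathbf Y$.

For an effect subgraph $g$ as in [1], the label is $z$ exactly when all edges of $Z\to p$ lie in $g$.

A variable $V$ is a *recanting witness* if $\ell(Z,p)\ne\ell(Z,q)$ for some treatment parent $Z$ and some paths $p,q$ from $V$ to outcomes. For an effect subgraph, such a variable exists exactly when a witness in the sense of [1] exists: pass to the first vertex after $Z$ on the unblocked path to that witness.

Suppose there is no witness. Then every edge from a treatment into $\mathbf A$ has a single label. By induction, $X_p$ depends only on the first vertex $V$ of $p$. It equals the value $X_V$ in the *mixed world*, the system of equations on $\mathbf A$ in which each treatment edge carries its label.

An *arm* $\mathbf a$ chooses $z$ or $z^*$ for each treatment. A variable in $\mathbf A$ is a *dissenter* for $\mathbf a$ if one of its incoming treatment edges has a label that disagrees with $\mathbf a$. The *districts* are the connected components of $\mathbf A$ under the relation of being confounded.

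## 4 Problematic Structures

Call the effect *hidden* if there are models $M^0,M^1$ with the same domains and the same $P_*$ such that:

- all discrete variables have finite domains, and
- some fixed function of the path-specific outcomes equals $\theta$ almost surely in $M^\theta$, for $\theta=0,1$.

A hidden effect is not identifiable.

Our constructions share the following conventions. Each treatment is a private fair coin on $\{z,z^*\}$. Every experiment is therefore a fixed mixture of experiments that set $\mathbf Z$ to an arm, and only these need checking. Variables outside $\mathbf A\cup\mathbf Z$ are constant, and each variable in $\mathbf A$ is a countable, possibly empty, tuple of bits.

To *send* a bit along a path, we give each observable on the path a new coordinate. The first holds the bit, and each later one copies its predecessor. A *fresh bit* of an exogenous variable is one of its binary digits that is used for nothing else.

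The first lemma carries the obstruction of [1] into our setting.

**Lemma 1.** *If there is a recanting witness, the effect is hidden.*

*Proof:* Let $V,Z,p,q$ be as in the definition, and let $m$ be a fresh private bit of $V$. Let $V$ compute $m\oplus\theta$ when its input from $Z$ is $z$, and $m$ otherwise. Send the result along both $p$ and $q$. In any experiment this bit is either overwritten or fair, so $P_*$ does not depend on $\theta$. In Definition 4, the two bits delivered to the outcomes have sum $\theta$ modulo 2. □

We now describe the new obstruction. For $\mathbf T\subseteq\mathbf A$, let $An_{\mathbf T}(V)$ be the set of vertices, exogenous ones included, having a path to $V$ on which no vertex other than $V$ lies in $\mathbf T$. In particular, $V\in An_{\mathbf T}(V)$.

Throughout, $\mathbf J$ denotes a **finite set of continuous variables** in $\mathbf A$, and $\mathbf S$ a **finite set of discrete variables** in $\mathbf A$.

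**Definition 5 (detection).** Suppose there is no witness. A variable $V\in\mathbf A\setminus\mathbf J$ *detects* $(\mathbf a,\mathbf J,\mathbf S)$ if at least one of the following holds.

- **(D1)** $An_{\mathbf J\cup\mathbf S}(V)$ contains a dissenter for $\mathbf a$.
- **(D2)** Some $W\in\mathbf J$ is a parent of a member of $An_{\mathbf J\cup\mathbf S}(V)$, and some exogenous variable lies in both $An_{\mathbf J\cup\mathbf S}(V)$ and $An_{\mathbf S}(W)$.

Enlarging $\mathbf S$ cannot create detection. Members of $\mathbf J\cup\mathbf S$ that are not proper ancestors of $V$ play no role.

**Lemma 2.** *Suppose there is no witness. Let $\mathbf H\subseteq\mathbf A$ be finite and connected under confounding. Suppose that for every arm $\mathbf a$ and every $\mathbf J$ disjoint from $\mathbf H$, some member of $\mathbf H$ detects $(\mathbf a,\mathbf J,\mathbf S)$ for all $\mathbf S$. Then the effect is hidden.*

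*Proof outline:* The members of $\mathbf H$ hold random shares of $\theta$, and all shares are needed to recover it. Each member releases its share only if a list of tests succeeds. Every test succeeds in the mixed world. Every experiment either overwrites a member or almost surely fails a test. The Appendix gives the full proof. □

Counterexamples that depend on zero conditional probabilities can be misleading [11]. Call a model *positive* if each variable has a positive probability, governed by its private exogenous parent, of ignoring its other parents and being drawn from a law of full support.

**Lemma 3.** *For any $\delta>0$, the models in Lemmas 1 and 2 can be made positive, with the same $P_*$ as each other and with $\theta$ recovered from the path-specific outcomes with probability at least $1-\delta$.*

*Proof:* Choose $\delta_V>0$ with $\sum_{V\in\mathbf A}\delta_V\le\delta$. Using independent private randomness, replace $V$ with probability $\delta_V$ by a uniform tuple of bits. By the Borel–Cantelli lemma, only finitely many variables are replaced, almost surely. Given the replacements, any experiment is therefore another experiment in the original models, so the new models agree on $P_*$. With probability at least $1-\delta$, nothing is replaced. □

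## 5 Main Result

**Definition 6 (screening criterion).** A district $\mathbf D$ is *screened* if there are an arm $\mathbf a$ and a set $\mathbf J$ disjoint from $\mathbf D$ such that each $V\in\mathbf D$ fails to detect $(\mathbf a,\mathbf J,\mathbf S_V)$ for some finite discrete set $\mathbf S_V$.

The union of the sets $\mathbf S_V$ may be infinite, so there need not be one experiment that serves the whole district.

We use two conditions on a district $\mathbf D$.

- **(T1)** $\mathbf D$ is finite, or only finitely many continuous variables are proper ancestors of its members.
- **(T2)** Whenever $V\in\mathbf D$ has a continuous ancestor $W\notin\mathbf D$, some finite set of discrete variables meets every path to $W$ from a member of $\mathbf D$ that is not confounded with $V$.

Both hold if all variables in $\mathbf A$ are discrete. Both also hold, for any domains, if $\mathbf D$ is finite and its members are pairwise confounded. In particular, they hold in every Markovian graph.

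Sufficiency rests on two lemmas, both proved in the Appendix. Fix a well-ordering $<$ of $\mathbf A$ in which parents precede children. For example, order by rank in $G$ and break ties by an enumeration.

For a district $\mathbf D$, let $\mathbf U_{\mathbf D}$ be its exogenous parents and let $\xi$ be the vector of all other exogenous variables. A *mechanism* $h$ gives each member of $\mathbf D$ as a Borel function of $\mathbf U_{\mathbf D}$ and earlier variables. An *environment* $E$ gives each member of $\mathbf A\setminus\mathbf D$ as a Borel function of $\xi$ and earlier variables. A pair $(h,E)$ determines $X=(X_V)_{V\in\mathbf A}$.

**Lemma 4 (exchange).**

*(a) Each mechanism $h$ has kernels $\kappa^h_V$, $V\in\mathbf D$, such that in every environment, $\kappa_V^h(\cdot\mid X_{<V})$ is the conditional law of $X_V$ given $(\xi,X_{<V})$.*

*(b) Suppose that $\kappa^h_V=\kappa^{h'}_V$ almost everywhere under the law of $X$ in $(h,E)$, for all $V\in\mathbf D$. Then $(\xi,X)$ has the same law in $(h,E)$ and $(h',E)$.*

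**Lemma 5 (transfer).** *Suppose there is no witness. Let $\mathbf D$ satisfy (T2) and be screened with arm $\mathbf a$. Let $N^0,N^1$ be models with the same domains and the same functions outside $\mathbf D$. Suppose $(\xi,X)$ has the same law in both under every experiment that sets $\mathbf Z=\mathbf a$ and finitely many members of $\mathbf A\setminus\mathbf D$. Then $(\xi,X)$ has the same law in their mixed worlds.*

Lemma 4 turns agreement on observables into agreement jointly with the unobserved $\xi$. Lemma 5 carries this stronger agreement from the experiments to the mixed world.

**Theorem 1.** *Let $G$ be countable and well-founded. If there is a recanting witness, or if some district satisfying (T1) is not screened, then the effect is not identifiable, even among positive models.*

*Proof:* By Lemmas 1 and 3, we may assume that there is no witness, and it suffices to verify the hypothesis of Lemma 2. Let $\mathbf D$ be the unscreened district. For every arm $\mathbf a$ and every $\mathbf J$ disjoint from $\mathbf D$, some $V(\mathbf a,\mathbf J)\in\mathbf D$ detects $(\mathbf a,\mathbf J,\mathbf S)$ for all $\mathbf S$.

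If $\mathbf D$ is finite, take $\mathbf H=\mathbf D$. Otherwise let $\mathbf C$ be the finite set of continuous proper ancestors of its members. Choose a finite connected $\mathbf H\subseteq\mathbf D$ containing $\mathbf C\cap\mathbf D$ and the finitely many variables $V(\mathbf a,\mathbf J)$ with $\mathbf J\subseteq\mathbf C\setminus\mathbf D$. If $\mathbf J$ is disjoint from $\mathbf H$, then $\mathbf J\cap\mathbf C\subseteq\mathbf C\setminus\mathbf D$. The variable $V(\mathbf a,\mathbf J\cap\mathbf C)$ then detects $(\mathbf a,\mathbf J,\mathbf S)$ for all $\mathbf S$. □

In Example 1, the district $\{Y\}$ forces the arm $z$, and (D1) then holds for every $\mathbf S$. In Example 2, the district $\{L,Y\}$ forces the arm $z$. Avoiding (D1) requires $W\in\mathbf J$, and then $U$ gives (D2).

**Theorem 2.** *Let $G$ be countable and well-founded. If there is no recanting witness, and every district is screened and satisfies (T2), then the effect is identifiable.*

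*Proof:* Let $M^0,M^1$ have the same domains and the same $P_*$. Fix a district $\mathbf D$ and its arm $\mathbf a$. Since (D1) fails, no member of $\mathbf D$ is a dissenter for $\mathbf a$. Thus $M^\theta$ gives $\mathbf D$ one and the same mechanism $h^\theta$ in the mixed world and in each experiment of Lemma 5. Write $\kappa_V^\theta$ for its kernels.

Let $N^0=M^0$. Let $N^1$ use the functions of $M^1$ on $\mathbf D$ and those of $M^0$ elsewhere. In each experiment of Lemma 5, $X$ has the same law in $M^0$ and $M^1$. By Lemma 4(a), both $\kappa_V^0$ and $\kappa_V^1$ are then versions of the conditional law of $X_V$ given $X_{<V}$, so they agree almost everywhere. Lemma 4(b) shows that $N^0,N^1$ satisfy the hypothesis of Lemma 5.

Their mixed worlds therefore have the same law. Applying Lemma 4(a) to these two worlds gives

$$\kappa_V^0=\kappa_V^1\quad\text{almost everywhere under the mixed law of }M^0. \tag{1}$$

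The district was arbitrary, so (1) holds for every $V\in\mathbf A$.

We now compare the mixed laws of $M^0$ and $M^1$ by transfinite induction on initial segments of $\mathbf A$. If they agree before $V$, then Lemma 4(a) and (1) extend the agreement to $V$. At a limit, agreement follows because finite-dimensional marginals determine a law. Hence the mixed laws agree on $\mathbf A\supseteq\mathbf Y$. □

Theorems 1 and 2 give the equivalence announced in Section 1.2 whenever every district satisfies (T1) and (T2).

The marks on the variables matter. Example 2 becomes identifiable if either $L$ or $W$ is discrete. For a Markovian illustration, take the natural direct effect with one mediator $W$ and infinitely many binary root covariates, each a parent of both $W$ and $Y$. If $W$ is discrete, the effect is identifiable, using $\mathbf S_Y=\{W\}$. If $W$ is continuous, it is not, since the exogenous parent of any covariate outside $\mathbf S_Y$ gives (D2).

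For discrete variables the criterion has a simple form. Call a child of $Z$ in $\mathbf A$ a *$c$-child* if its edge from $Z$ has label $c$. Say that $V$ *hears* the value $c$ of $Z$ if $V$ is a $c$-child, or if there are infinitely many paths from $c$-children to $V$ that are pairwise disjoint except at $V$.

**Corollary 1.** *Let $G$ be countable and well-founded, with all variables in $\mathbf A$ discrete and with arbitrary confounding. The effect is identifiable if and only if there is no recanting witness and no treatment has both of its values heard within one district.*

*Proof:* Here $\mathbf J=\emptyset$. If $V$ hears $c$, then $An_{\mathbf S}(V)$ contains a $c$-child for every finite $\mathbf S$. If it does not, take a maximal family of paths from $c$-children to $V$ that are disjoint except at $V$. This family is finite, and its vertices other than $V$ meet every such path.

There are finitely many treatments. So $V$ fails to detect some $(\mathbf a,\emptyset,\mathbf S)$ exactly when it hears no value that disagrees with $\mathbf a$. Apply Theorems 1 and 2. □

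Thus an infinite family of disjoint paths acts exactly like a direct edge from the treatment. A finite graph has no such family, and Corollary 1 becomes the recanting district criterion of [17].

**Checking the criterion.** In a finite graph with given edge labels, screening can be decided in polynomial time. Take $\mathbf S$ to be all discrete variables in $\mathbf A$, and start with $\mathbf J$ equal to all continuous variables in $\mathbf A\setminus\mathbf D$. Repeatedly delete any $W\in\mathbf J$ that gives (D2) for some $V\in\mathbf D$. Each deletion is forced, since $W$ would also give (D2) in every smaller set containing it. At the end, $\mathbf D$ is screened exactly when no treatment sends both labels into $\bigcup_{V\in\mathbf D}An_{\mathbf J\cup\mathbf S}(V)$.

The proofs also determine how large the experiments must be in a finite Markovian graph.

**Corollary 2.** *Let $G$ be finite and Markovian, with discrete variables and no recanting witness. Let $\sigma(V)$ be the least size of a set $\mathbf S$ such that $V$ fails to detect $(\mathbf a,\emptyset,\mathbf S)$ for some arm $\mathbf a$. With no positivity assumption, the effect is identifiable from the experiments that set at most $k$ non-treatment variables if and only if $\sigma(V)\le k$ for all $V\in\mathbf A$.*

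*Proof:* For $\mathbf D=\{V\}$, the proof of Lemma 5 uses only experiments on $\mathbf Z\cup\mathbf S_V$. The proof of Theorem 2 applies Lemma 4 to one experiment at a time. This gives sufficiency.

If $\sigma(V)>k$, use the construction of Lemma 2 with $\mathbf H=\{V\}$ and one test for each arm and each $\mathbf S$ of size at most $k$. Every permitted experiment then overwrites $V$ or fails a test. □

## 6 Conclusions

We have characterized the path-specific effects that finite experiments identify in countable well-founded graphs satisfying (T1) and (T2). This covers Markovian graphs with arbitrary standard Borel domains, arbitrarily confounded graphs with countable domains, and graphs whose districts are finite and pairwise confounded.

The characterization does not cover every graph. We do not know whether screening is sufficient without (T2), even for finite graphs, and we have no exact criterion without (T1). Graphs with infinite backward paths, experiments that set variables by policies, and models restricted to smooth functions are outside our results.

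## 7 Appendix: Proofs

### Proof of Lemma 2

*The tests.* List the countably many pairs $(\mathbf a,\mathbf J)$ with $\mathbf J\cap\mathbf H=\emptyset$ as $(\mathbf a_n,\mathbf J_n)$, with each pair occurring infinitely often. Let the finite sets $\mathbf S_n$ increase to the set of all discrete variables in $\mathbf A$. Choose $V_n\in\mathbf H$ that detects $(\mathbf a_n,\mathbf J_n,\mathbf S_n)$, and give it one of the following tests. In both, $V_n$ reads the bits that reach it but does not store them.

*Case (D1).* Choose a path from a dissenter to $V_n$ that avoids $\mathbf J_n\cup\mathbf S_n$ before $V_n$. Choose a treatment edge into the dissenter whose label disagrees with $\mathbf a_n$. Send along the path the indicator that this edge carries its label. The test succeeds if $V_n$ reads 1.

*Case (D2).* Let $W$ and the exogenous variable $U$ be as in (D2). Take a fresh bit of $U$, called the *key*, and send it to $V_n$ along two paths. The first avoids $\mathbf J_n\cup\mathbf S_n$ before $V_n$. The second runs to $W$ avoiding $\mathbf S_n$, and continues from $W$ to $V_n$ with no intermediate vertex in $\mathbf J_n\cup\mathbf S_n$. The test succeeds if the two bits read by $V_n$ agree.

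Test $n$ adds no coordinate to a member of $\mathbf S_n$. Hence each discrete variable receives only finitely many coordinates. Say that $V\in\mathbf H$ *accepts* if all its tests succeed. This is a Borel condition on its parents.

*The shares.* Choose a spanning tree of $\mathbf H$ whose edges join confounded variables, and choose a root $V_0$. For each tree edge $e$, take a fresh bit $m_e$ of a common exogenous parent of its ends. If $V$ accepts, put

$$B_V=\Big(\bigoplus_{e\ni V}m_e\Big)\oplus\theta\,1\{V=V_0\}.$$

Otherwise let $B_V$ be a fresh private bit. Send $B_V$ along a path from $V$ to an outcome.

In the mixed world every test succeeds. The bits $B_V$ delivered to the outcomes therefore have sum $\theta$ modulo 2.

*The experiments.* Consider an experiment that sets $\mathbf Z=\mathbf a$, and let $\mathbf T$ be the finite set of variables in $\mathbf A$ that it sets. We claim that, almost surely, some member of $\mathbf H$ lies in $\mathbf T$ or does not accept.

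Suppose $\mathbf T\cap\mathbf H=\emptyset$, and let $\mathbf J$ be the continuous part of $\mathbf T$. For infinitely many $n$, we have $(\mathbf a_n,\mathbf J_n)=(\mathbf a,\mathbf J)$ and $\mathbf T\setminus\mathbf J\subseteq\mathbf S_n$. If one of these tests is of type (D1), it fails. Otherwise each of them compares its key with a constant, namely a coordinate of an overwritten variable $W$. The keys are independent fair bits, so almost surely one of these tests fails. This proves the claim.

Now condition on all keys. They determine the test coordinates and the set of accepting members, in a way that does not involve $\theta$. The vector $(\bigoplus_{e\ni V}m_e)_{V\in\mathbf H}$ is uniform on the vectors of even parity, so every proper subvector consists of independent fair bits. By the claim, the bits $B_V$ for $V\in\mathbf H\setminus\mathbf T$ are therefore independent and fair for either $\theta$. All remaining coordinates copy these bits or overwritten values. The result of the experiment does not depend on $\theta$. □

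### Proof of Lemma 4

We use disintegration of kernels [3, Proposition 7.27]. For standard Borel spaces, every Borel probability kernel $q(dx,du\mid t)$ factors as $\kappa(dx\mid t)\rho(du\mid t,x)$, where $\kappa$ and $\rho$ are Borel probability kernels.

**(a)** For each initial segment $I$ of $\mathbf A$, we construct a kernel $\rho_I$ that depends only on $h$. In every environment, $\rho_I(\cdot\mid X_I)$ will be the conditional law of $\mathbf U_{\mathbf D}$ given $(\xi,X_I)$. Let $\rho_\emptyset$ be the product uniform law.

Suppose $V$ is the first vertex after $I$. If $V\notin\mathbf D$, then $X_V$ is a function of $(\xi,X_I)$, and we keep the same kernel. If $V\in\mathbf D$, let $q(\cdot\mid t)$ be the law of $(h_V(t,u),u)$ when $u$ has law $\rho_I(\cdot\mid t)$. Factor it as

$$q(dx,du\mid t)=\kappa_V^h(dx\mid t)\,\rho_{I\cup\{V\}}(du\mid t,x).$$

In every environment, $q(\cdot\mid X_I)$ is the conditional law of $(X_V,\mathbf U_{\mathbf D})$ given $(\xi,X_I)$. Both factors therefore have the required properties.

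Suppose $I$ is a limit segment. It is countable, so we may fix proper initial segments $I_n\uparrow I$. Let $\rho_I(\cdot\mid t)$ be the weak limit of $\rho_{I_n}(\cdot\mid t_{I_n})$ where this limit exists, and $\rho_\emptyset$ elsewhere. This is a Borel kernel, because $[0,1]^{\mathbf U_{\mathbf D}}$ is compact and metrizable. In any environment, apply martingale convergence to a countable dense set of continuous functions on that space. It shows that the limit exists almost surely and is the conditional law given $(\xi,X_I)$.

**(b)** We show by transfinite induction that $(\xi,X_I)$ has the same law in both systems. A next vertex outside $\mathbf D$ is the same function of $(\xi,X_I)$ in both. A next vertex in $\mathbf D$ has the same conditional law almost everywhere, by (a) and the hypothesis. At limits, use finite-dimensional marginals. □

### Proof of Lemma 5

Let $X^\theta$ be the mixed-world solution of $N^\theta$, with both solutions built on the same exogenous variables. For $W\in\mathbf A\setminus\mathbf D$, solving the equations outside $\mathbf D$ gives

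$$X_W^\theta=g_W\big(\xi,(X^\theta_V)_{V\in\mathbf D,\,V<W}\big), \tag{2}$$

where the Borel function $g_W$ does not depend on $\theta$. It thus suffices to show that

$$P\big((\xi,X^\theta_{\mathbf F})\in B\big)$$

does not depend on $\theta$, for every finite $\mathbf F\subseteq\mathbf D$ and every Borel rectangle $B$. Fix $\mathbf F$, $B$ and $\varepsilon>0$.

**Step 1: separating $\mathbf J$ from $\mathbf D$.** Take $\mathbf J$ and the sets $\mathbf S_V$ from Definition 6, with $\mathbf S_V$ consisting of proper ancestors of $V$. Discard from $\mathbf J$ any variable that is not a parent of a member of some $An_{\mathbf J\cup\mathbf S_V}(V)$. This changes none of these ancestor sets.

For each remaining $W\in\mathbf J$, choose such a $V$. No member of $\mathbf D$ confounded with $V$ lies in $An_{\mathbf S_V}(W)$, since their common exogenous parent would give (D2). By (T2), a finite discrete set meets all paths to $W$ from the other members of $\mathbf D$. Taking unions over $W\in\mathbf J$, we obtain a finite discrete set $\mathbf S_0$ with

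$$An_{\mathbf S_0}(W)\cap\mathbf D=\emptyset\qquad\text{for all }W\in\mathbf J. \tag{3}$$

**Step 2: a finite set of variables.** Call a function of $\xi$ and finitely many variables *simple* if it is constant on the cells of a product of finite Borel partitions. Finite unions of cylinder rectangles approximate every Borel set in measure. Apply this fact to the average of the two laws of $(\xi,X^\theta)$. It shows that, for discrete $W\notin\mathbf D$, the function $g_W$ in (2) agrees with a simple function outside an event of arbitrarily small probability in both models.

Start with $\mathbf K=\mathbf F\cup\mathbf S_0$. At step $j=1,2,\dots$, process the latest unprocessed member of $\mathbf K$ in the order $<$.

- If it is $V\in\mathbf D$, add $\mathbf S_V$ to $\mathbf K$.
- If it is $W\notin\mathbf D$, then $W$ is discrete. Choose a finite set $\mathbf F_W$ of earlier members of $\mathbf D$ and a simple function $\hat g_W$ such that, for both $\theta$,
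$$P\big(\hat g_W(\xi,X^\theta_{\mathbf F_W})\ne X_W^\theta\big)\le2^{-j}\varepsilon.$$
Add $\mathbf F_W$ to $\mathbf K$.

Each step adds finitely many variables, all earlier than the one processed. The processed variables therefore decrease strictly in a well-ordering. So the procedure stops, and $\mathbf K$ is finite.

Let $\mathbf H=\mathbf K\cap\mathbf D$, and let $\mathbf S$ be the set of discrete members of $\mathbf K$. No $V\in\mathbf H$ detects $(\mathbf a,\mathbf J,\mathbf S)$, because $\mathbf S_V\subseteq\mathbf S$.

**Step 3: fixing the discrete values.** Let $s$ and $x$ be values of $\mathbf S$ and $\mathbf J$. Using the mixed-world equations, define two families of functions.

- For $V\in\mathbf H$, let $\varphi_V^\theta(s,x,\mathbf u)$ be the value of $V$ when all edges leaving $\mathbf S\cup\mathbf J$ carry the values $(s,x)$.
- For $W\in\mathbf J$, let $\psi_W(s,\xi)$ be the value of $W$ when all edges leaving $\mathbf S$ carry the values $s$.

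By (3), $\psi_W$ indeed involves neither $\theta$ nor $\mathbf U_{\mathbf D}$. Put

$$X_V^{\theta,s}=\varphi_V^\theta\big(s,\psi(s,\xi),\mathbf U\big).$$

This depends on $s$ only through coordinates earlier than $V$. It equals $X_V^\theta$ on the event $X^\theta_{\mathbf S}=s$.

Let $E_s^\theta$ be the event that

$$X_V^{\theta,s}=s_V\quad(V\in\mathbf S\cap\mathbf D),\qquad \hat g_W\big(\xi,X^{\theta,s}_{\mathbf F_W}\big)=s_W\quad(W\in\mathbf S\setminus\mathbf D).$$

These countably many events are disjoint. Indeed, at the first coordinate where $s$ and $s'$ differ, the left sides of the two corresponding equations agree.

Outside an event of probability at most $\varepsilon$, all approximations in Step 2 are correct. In that case $E_s^\theta$ occurs for $s=X^\theta_{\mathbf S}$. Hence

$$\Big|P\big((\xi,X^\theta_{\mathbf F})\in B\big)-\sum_sP\big(E_s^\theta,\ (\xi,X_{\mathbf F}^{\theta,s})\in B\big)\Big|\le\varepsilon. \tag{4}$$

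The functions $\hat g_W$ are simple. So each summand in (4) is a finite sum of terms

$$p^\theta=P\big(\xi\in\Gamma,\ X_V^{\theta,s}\in C_V\text{ for all }V\in\mathbf H\big).$$

Here the Borel sets $\Gamma$ and $C_V$ do not depend on $\theta$, and $C_V=\{s_V\}$ for $V\in\mathbf S\cap\mathbf D$. It remains to prove $p^0=p^1$.

**Step 4: constant values of $\mathbf J$.** Fix $x$, and consider the experiment that sets $\mathbf Z=\mathbf a$, $\mathbf J=x$ and $\mathbf S\setminus\mathbf D=s_{\mathbf S\setminus\mathbf D}$.

Let $V\in\mathbf H$. No observable in $An_{\mathbf J\cup\mathbf S}(V)$ is overwritten, and none is a dissenter, because (D1) fails. Thus, if all earlier members of $\mathbf S\cap\mathbf D$ take their values from $s$ in the experiment, the experimental value of $V$ is $\varphi_V^\theta(s,x,\mathbf U)$.

By induction along $\mathbf H$, the experimental values all lie in their sets $C_V$ if and only if the values $\varphi_V^\theta(s,x,\mathbf U)$ all do. The hypothesis of the lemma now shows that, for every $x$ and every Borel set $\Gamma'$,

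$$P\big(\xi\in\Gamma',\ \varphi_V^\theta(s,x,\mathbf U)\in C_V\text{ for all }V\in\mathbf H\big)\quad\text{does not depend on }\theta. \tag{5}$$

If $\mathbf J=\emptyset$, this already gives $p^0=p^1$.

**Step 5: substituting $x=\psi(s,\xi)$.** Enumerate $\xi=(\xi_1,\xi_2,\dots)$, and let $\eta$ be a copy of $\xi$ independent of $\mathbf U$. Define

$$\xi^n_j=\begin{cases}2^{-n}\big(\lfloor2^n\xi_j\rfloor+\eta_j\big),&j\le n,\\ \eta_j,&j>n.\end{cases}$$

Let $p_n^\theta$ be obtained from $p^\theta$ by replacing $\psi(s,\xi)$ with $\psi(s,\xi^n)$. For fixed $\eta$, the value $\psi(s,\xi^n)$ is constant on each of finitely many dyadic cells of $\xi$. Apply (5) to the intersection of $\Gamma$ with each cell, sum over the cells, and integrate over $\eta$. This gives $p_n^0=p_n^1$.

To pass to the limit, fix $V\in\mathbf H$. Let $\mathbf R$ be the set of exogenous variables in $An_{\mathbf J\cup\mathbf S}(V)$. Let $\mathbf L$ be the set of exogenous variables lying in $An_{\mathbf S}(W)$ for some $W\in\mathbf J$ that is a parent of a member of $An_{\mathbf J\cup\mathbf S}(V)$. Then

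$$1\big\{\varphi_V^\theta(s,\psi(s,\xi^n),\mathbf U)\in C_V\big\}=\Phi(\xi^n_{\mathbf L},\mathbf U_{\mathbf R})$$

for a Borel indicator function $\Phi$ that does not depend on $n$.

Since (D2) fails, $\mathbf L$ and $\mathbf R$ are disjoint. So the vectors $(\xi^n_{\mathbf L},\mathbf U_{\mathbf R})$ and $(\xi_{\mathbf L},\mathbf U_{\mathbf R})$ all have the product uniform law. The former converge to the latter almost surely in the product topology.

Given $\delta>0$, choose a continuous function $\Phi'$ on this compact product with $\|\Phi-\Phi'\|_1\le\delta$. Equality of the laws and bounded convergence for $\Phi'$ give

$$\limsup_n\ \mathbb E\,\big|\Phi(\xi^n_{\mathbf L},\mathbf U_{\mathbf R})-\Phi(\xi_{\mathbf L},\mathbf U_{\mathbf R})\big|\le2\delta.$$

Each indicator therefore converges in $L^1$. As $\mathbf H$ is finite, $p_n^\theta\to p^\theta$, and so $p^0=p^1$.

By (4), the two values of $P((\xi,X^\theta_{\mathbf F})\in B)$ differ by at most $2\varepsilon$. Since $\varepsilon$ was arbitrary, they are equal. □
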